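\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}

\title{Does the Regret-Loss Teach No-Regret?\\ A Sharp Moment Threshold in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{regret-loss} trains a sequence model by minimizing a convex function of its regret on random loss sequences. Its known guarantees against adversaries either take a limit in which the loss becomes the worst-case regret, or restrict the model to one attention layer. We determine what the loss teaches on its own. We minimize the $p$-th moment of the regret over \emph{all} online learners, on \emph{stationary} data: i.i.d.\ loss vectors whose law is drawn from a Dirichlet prior. With $d$ actions and horizon $T$, the minimizers are no-regret against every sequence, for all priors of weight $o(T)$, if and only if $p>(d+1)/2$. The reason is that a minimizer with large regret runs follow-the-regularized-leader with a learning rate proportional to that regret. For two actions and the uniform prior we find the exact order of the worst-case regret. It is $T$ for $p<3/2$, $T^{1/(2p-2)}$ for $3/2<p<2$, $\sqrt T\log T$ for the commonly used squared loss, and the minimax rate $\sqrt T$ for $p>2$. When three such two-action tasks are interleaved, the minimizer of the squared loss has linear regret.
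\end{abstract}

\section{Introduction}

Sequence models for decision-making are trained on randomly generated environments, and then deployed among other agents who need not behave randomly. Park, Liu, Ozdaglar and Zhang \cite{park} proposed to bridge this gap with the regret-loss. Its basic form is $\E[h(\mathrm{Regret})]$, with $h(x)=x^2$ in their optimization theory and $h(x)=\max(x,0)^2$ in their ablations. They proved that its minimizer among single-layer linear attention models yields follow-the-regularized-leader (FTRL).

That result does not separate the loss from the architecture, since a linear attention layer already aggregates past losses as FTRL does. A more expressive model could fit the training distribution better and lose the adversarial guarantee. For $h(x)=x$ this does happen: the unrestricted minimizer is greedy with respect to the posterior mean, and an alternating sequence gives it linear regret. For $h(x)=\max(x,0)^p$, Markov's inequality controls the worst case only when $p$ is nearly linear in the horizon, because single sequences have exponentially small probability. This leads to our question:

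\begin{center}
\emph{With no help from the architecture, when does minimizing the regret-loss\\ on stationary data produce a learner that is no-regret against adversaries?}
\end{center}

\paragraph{Contributions.}
First, we show that a moment independent of the horizon suffices, and we locate the threshold exactly at $p=(d+1)/2$ (Theorem~\ref{thm:main}). The squared loss is thus above the threshold for two actions, the size used in the basic online learning experiments of \cite{park}, and for no larger number. Second, we identify the algorithm that the minimizer runs once its regret is large. It is FTRL with a covariance regularizer and a learning rate proportional to the regret (Proposition~\ref{prop:ftrl}). Third, for two actions and the uniform prior, we determine the order of the worst-case regret for every $p>1$, up to one logarithm at $p=3/2$ (Theorem~\ref{thm:two}). The squared loss misses the minimax rate by a factor of order $\log T$, and every higher moment attains it. Finally, the threshold grows with the dimension even under a fixed uniform prior (Theorem~\ref{thm:tasks}). All results concern exact minimizers of the population loss.

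\subsection{Related Work}

\paragraph{Regret-loss.}
The closest works are \cite{park,po}. The architecture-independent guarantee in \cite{park} takes a soft maximum over $N$ sampled sequences and lets $N\to\infty$. For $N=1$, it treats one attention layer trained on symmetric noise. Park and Ozdaglar \cite{po} exhibit stationary points of single-layer models, trained on Gaussian noise, that implement smoothed fictitious play and the Blum--Mansour algorithm. We keep $N=1$, remove the restriction on the model, and use data with a latent parameter to be learned.

\paragraph{Pre-training and Bayesian learners.}
Predicting optimal actions leads to posterior sampling \cite{lee}, which has adversarial guarantees under Gaussian priors \cite{park,tn}. Mohri et al.\ \cite{mohri} show that a quantal response to the P\'olya urn predictor is no-regret. In these works the randomization comes from a prescribed sampling rule or temperature. Here the learner randomizes only when doing so lowers its training loss.

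\paragraph{Online learning and risk aversion.}
Randomizing near ties is the classical route to no-regret \cite{cover,fmg}, and algorithms can be designed to do well on both stochastic and adversarial data \cite{gse}. Exponential criteria have long been linked to robust control \cite{jacobson}. We borrow four tools: the marginal-utility tilt from portfolio theory \cite{ck}, the log-determinant bound on leverage scores \cite{hak}, Cover's random-walk potential \cite{cover}, and comparison with supersolutions of a monotone scheme \cite{bs}.

\section{Preliminaries}

\paragraph{Notation.}
Let $\Pi$ be the simplex over $[d]$, with $d\ge2$. Let $e_i$ be the unit vectors and $\one$ the all-ones vector. We write $\bar y$ for the orthogonal projection of $y\in\mathbb R^d$ onto $\one^\perp$, $\min y$ for its least coordinate, and $x_+=\max(x,0)$.

\subsection{Online Learning and Regret}
Loss vectors $\ell_1,\dots,\ell_T$ come from a finite set $\Y\subset[0,1]^d$, such as $\{0,1\}^d$. A \emph{learner} is any map from histories $\ell_{1:t}$, $0\le t<T$, to policies $\pi_t\in\Pi$. The policy $\pi_t$ is played against $\ell_{t+1}$. Set
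\[
r_t(i)=\sum_{u<t}\big(\ip{\pi_u}{\ell_{u+1}}-\ell_{u+1}(i)\big),\qquad R_t=\max_i r_t(i),\qquad R_T^{\max}=\max_{\ell_{1:T}\in\Y^T}R_T .
\]
No-regret means $R_T^{\max}=o(T)$. The \emph{dimension} of the problem is $k=\dim\operatorname{span}\{\bar y:y\in\Y\}\le d-1$.

\subsection{Stationary Data and the Regret-Loss}
A training environment draws $\theta\sim\mathrm{Dirichlet}(\alpha)$, where $\alpha\in(0,\infty)^\Y$, and then draws $\ell_1,\dots,\ell_T$ i.i.d.\ from $\theta$. The \emph{weight} of the prior is $|\alpha|=\sum_y\alpha(y)$. Let $n_t(y)$ be $\alpha(y)$ plus the number of occurrences of $y$ in $\ell_{1:t}$, and set
\[
s_t=|\alpha|+t,\qquad \rho_t=n_t/s_t,\qquad S_t=\sum_y n_t(y)\,y,\qquad \mu_t=S_t/s_t .
\]
Given the history, $\ell_{t+1}$ has law $\rho_t$ and mean $\mu_t$. We denote its covariance by $\Sigma_t$, and the conditional expectation by $\E_t$.

Fix $p>1$ and let $h(x)=x_+^p/p$. A \emph{minimizer} is a learner that minimizes $\E[h(R_T)]$ over all learners. One exists by compactness. Every history has positive probability, so a minimizer is optimal after every history. With $M_t=\E_t[h'(R_T)]$, its first-order condition is
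\begin{equation}\label{eq:foc}
\pi_t\in\arg\min_{\pi\in\Pi}\ \ip{\pi}{\E_t[M_{t+1}\ell_{t+1}]}.
\end{equation}

\section{Which Regret-Losses Teach No-Regret? A Sharp Threshold}

\begin{theorem}[Moment threshold]\label{thm:main}
Let $\kappa=k/(2(p-1))$. There are $c,C>0$, depending only on $p$ and $\Y$, such that the following hold whenever $T\ge C$ and $T^{-c}\le\epsilon\le c$.
\begin{enumerate}
\item[(1)] For every prior with $|\alpha|\le\epsilon T$, every minimizer has $R_T^{\max}\le C\epsilon^{1-\kappa}T$.
\item[(2)] Suppose $\Y$ contains $\one-e_1,\dots,\one-e_d$, so that $k=d-1$. For some prior with $|\alpha|\le\epsilon T$, every minimizer has $R_T^{\max}\ge c\min\{1,\epsilon^{1-\kappa}\}\,T$.
\end{enumerate}
\end{theorem}

The proof is deferred to Appendix~\ref{app:main}. Since $R_T\le T$, the two bounds match up to constants for every $p$. Taking $\epsilon=\max\{T^{-c},|\alpha|/T\}$ in (1) and $\epsilon=T^{-c}$ in (2) gives the dichotomy.

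\begin{corollary}
Let $\Y=\{0,1\}^d$. If $p>(d+1)/2$, minimizers are no-regret for every sequence of priors of weight $o(T)$, and $R_T^{\max}=T^{1-\Omega(1)}$ for every fixed prior. If $p\le(d+1)/2$, there are priors of weight $T^{1-\Omega(1)}$ for which all minimizers have $R_T^{\max}=\Omega(T)$.
\end{corollary}

Randomized rounding of the inputs extends the positive part to losses in $[0,1]^d$, at an expected cost of $O(\sqrt T)$. Above the threshold, such learners therefore approach the coarse correlated equilibria of any repeated game with payoffs in $[0,1]$.

\paragraph{Where does the threshold come from?}
Let $Z_t$ be the expected final regret if the learner were to play greedily from time $t$ on. When $Z_t$ is large, Proposition~\ref{prop:ftrl} shows that the minimizer approximately solves
\[
\min_{\pi\in\Pi}\ \ip{S_t+b_t}{\pi}+\frac{(p-1)s_t}{2Z_t}\,\pi^\top\Sigma_t\pi ,
\]
where $b_t$ varies slowly. This is FTRL, although no architecture asked for it. The regularization is proportional to the risk aversion $h''(Z_t)/h'(Z_t)=(p-1)/Z_t$. So regret makes the learner greedier, and greed lets the adversary inflict more regret. Near a tie in all $k$ directions, this feedback reads $dR/dt\approx\kappa R/t$. Its solution $R\propto t^\kappa$ is sublinear exactly when $\kappa<1$.

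\section{How Much Regret Remains? Exact Rates under the Uniform Prior}

\subsection{Two Actions}

\begin{theorem}[Exact rates]\label{thm:two}
Let $\Y=\{e_1,e_2\}$ and $\alpha=(1,1)$, and let $T$ be even. With constants depending only on $p$, every minimizer satisfies
\[
R_T^{\max}=\begin{cases}
\Theta(T), & 1<p<3/2,\\
\Omega(T/\log T), & p=3/2,\\
\Theta\big(T^{1/(2p-2)}\big), & 3/2<p<2,\\
\Theta(\sqrt T\log T), & p=2,\\
\Theta(\sqrt T), & p>2.
\end{cases}
\]
\end{theorem}

The upper bounds rest on an inequality between the worst case and the average case:
\[
(R_T^{\max})^{p-1}\le C\sqrt T\ \E\big[R_T^{p-1}\big].
\]
For a general nonnegative function of the sequence, the factor would be exponential in $T$. Optimality brings it down to $\sqrt T$.

\subsection{Interleaved Tasks}
Now take $m$ independent copies of the problem in Theorem~\ref{thm:two}, and visit them in cyclic order. The learner sees the whole history. Here $R_T$ is the sum of the $m$ regrets, which is the regret against the best assignment of one action to each task. The decision set has dimension $m$.

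\begin{theorem}[Failure under a fixed prior]\label{thm:tasks}
Let $2m$ divide $T$. Every minimizer has $R_T^{\max}=\Omega(T)$ if $p<1+m/2$, and $R_T^{\max}=\Omega(T/\log T)$ if $p=1+m/2$. The constants depend only on $p$ and $m$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:two}. The proof shows that $R_T>0$ on every sequence, so for $p=2$ they also hold for $h(x)=x^2$. With three tasks, squaring each task's regret separately gives total regret $O(\sqrt T\log T)$, while squaring their sum gives linear regret.

\section{Concluding Remarks}
Risk aversion on stationary data can replace adversarial training, provided that it is strong enough for the dimension of the problem. Some questions remain open.
\begin{itemize}
\item For a single task with $d\ge3$, our lower bound uses a prior that depends on $T$. We have not proved it for a fixed prior. Nor have we found the exact rate above the threshold for a fixed prior.
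\item Our proofs use finite alphabets and Dirichlet priors. They do not cover other smooth priors or Gaussian environments.
\item Adversarial histories are exponentially rare in training. Our results identify the target of the training objective, but give no guarantee for a model fitted to finitely many samples.
\end{itemize}

\appendix
\section{Deferred Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Conventions.}
Throughout, $|\alpha|\le T$, so that $s_t\le2T$, and $T^{-2c}\le\epsilon\le1/4$. Constants $C,c_1,c_2,\dots$ depend only on $p$ and $\Y$, and not on $c$. We write
\[
K\ \text{ for a bound of the form }C\epsilon^{-C},\qquad \eta\ \text{ for a bound of the form }C\epsilon^{-C}T^{-1/C}.
\]
Both may change from line to line. Only finitely many such bounds occur. So we can fix $c$ small enough that each $\eta/\epsilon$ tends to zero as $T\to\infty$, uniformly in $\epsilon$. We take $T$ large.

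\subsection{The Greedy Continuation}
Fix a history of length $t$. Norms of random variables are conditional on it. Let $f_u$ be the least index in $\arg\min_i\mu_u(i)$, and let $G$ be the final regret when the learner plays $f_u$ at all times $u\ge t$. Put $Z_t=\E_tG$. Then
\[
Z_t=\sum_{u<t}\ip{\pi_u}{\ell_{u+1}}+\Psi(n_t),\qquad
\Psi(n_t):=\E_t\Big[\sum_{u=t}^{T-1}\min\mu_u-\min(S_T-S_0)\Big].
\]
The counts $n_t$ determine $t$. They also determine the conditional variance of $G$, which we call $v(n_t)$. Write $\delta_y$ for one extra count of $y$, and let $\xi_t(y)=\Psi(n_t+\delta_y)-\Psi(n_t)$. Then
\begin{equation}\label{eq:bell}
\Psi(n_t)=\min\mu_t+\sum_z\rho_t(z)\Psi(n_t+\delta_z),\qquad Z_{t+1}=Z_t+\ip{\pi_t}{\ell_{t+1}}+\xi_t(\ell_{t+1}).
\end{equation}

\begin{lemma}\label{lem:greedy}
Let $s_t\ge\epsilon T$ and $t<T$.
\begin{enumerate}
\item[(a)] $\|G-Z_t\|_4\le K\sqrt T$, and $Z_t=\max_i\big[r_t(i)-(T-t)(\mu_t(i)-\min\mu_t)\big]+O(K\sqrt T)$.
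\item[(b)] $|\xi_t(y)|\le K$ for all $y$.
\item[(c)] Let $t\le T-\epsilon T$. If $\phi(n)=v(n)/T$ or $\phi(n)=\Psi(n+\delta_y)-\Psi(n+\delta_{y'})$, then $|\phi(n_t+\delta_z)-\phi(n_t)|\le\eta/\rho_t(z)$ for all $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The final regret against $i$ is $r_t(i)-\sum_{u\ge t}(\mu_u(i)-\min\mu_u)$ plus a martingale with increments at most $2$. The process $\mu_u$ is itself a martingale, with increments at most $1/(\epsilon T)$. Azuma's inequality gives $\|\mu_u(i)-\mu_t(i)\|_4\le K/\sqrt T$, and bounds the $4$-norm of the first martingale by $C\sqrt T$. So $G$ is within $K\sqrt T$ of the stated maximum in $4$-norm. Both claims follow.

(b) Couple the P\'olya urns started at $n_t+\delta_y$ and $n_t+\delta_{y'}$ by treating the extra ball as a separate colour. The share of that colour is a martingale with mean $1/(s_t+1)$, and it bounds the sup-norm distance between the two mean vectors. Hence $|\xi_t(y)-\xi_t(y')|\le(T+s_T)/s_t\le3/\epsilon$. By \eqref{eq:bell}, the $\rho_t$-average of $\xi_t$ lies in $[-1,0]$.

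(c) Let $u=\lceil\sqrt T\rceil$. At every state $n$ reachable within $u$ steps, we claim that
\[
|\phi(n)|\le K,\qquad \Big|\phi(n)-\sum_z\frac{n(z)}{|n|}\phi(n+\delta_z)\Big|\le K/T .
\]
For $v/T$, this follows from (a), (b) and the law of total variance. For the second function, subtract the first identity of \eqref{eq:bell} at $n+\delta_{y'}$ from the one at $n+\delta_y$. The means and predictive laws there are within $K/T$ of those at $n$. By (b), the values being averaged oscillate by at most $K$. This proves the claim.

Thus $\phi(n_t)$ and $\phi(n_t+\delta_z)$ are within $Ku/T$ of $\E_t[\phi(n_{t+u})]$ and $\E_t[\phi(n_{t+u})\mid\ell_{t+1}=z]$, respectively. Let $X$ be the fraction of the next $u$ draws that equal $z$. By exchangeability,
\[
\rho_t(z)\big(\E_t[\phi(n_{t+u})\mid\ell_{t+1}=z]-\E_t[\phi(n_{t+u})]\big)=\Cov_t(\phi(n_{t+u}),X).
\]
The variance of $X$ is at most $1/u+1/s_t$, so this covariance is $O(KT^{-1/4})$.
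\end{proof}

The next lemma evaluates $M_t$ to a precision finer than the effect of one unit of regret.

\begin{lemma}\label{lem:marg}
If $s_t\ge\epsilon T$ and $Z_t\ge\epsilon T/2$, every minimizer has
\[
M_t=h'(Z_t)+\tfrac12h'''(Z_t)\,v(n_t)+O(\eta T^{p-2}).
\]
\end{lemma}

\begin{proof}
Write $Z=Z_t\le T$. For $x\in[-T,T]$ and $i,j\le2$, the degree-$j$ Taylor polynomial of $h^{(i)}$ at $Z$ will be used only with $i\in\{0,1\}$, where its error is at most $KT^{p-i-j-1}|x-Z|^{j+1}$. This is Taylor's theorem when $|x-Z|\le Z/2$. Otherwise it follows by bounding each term separately.

Decompose $R_T-G=X+Y$, where
\[
X=\sum_{u\ge t}\ip{\pi_u-e_{f_u}}{\mu_u}\in[0,T],\qquad Y=\sum_{u\ge t}\ip{\pi_u-e_{f_u}}{\ell_{u+1}-\mu_u}.
\]
Put $\Delta=\E_tX$, so that $\E_tR_T=Z+\Delta$.

\textbf{Step 1. $\Delta\le K$.} By convexity, optimality and Lemma~\ref{lem:greedy}(a),
\[
h(Z)+h'(Z)\Delta\le\E_th(R_T)\le\E_th(G)\le h(Z)+KT^{p-1}.
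\]

\textbf{Step 2. $\E_tY^2\le KT^{3/4}$.} Let $\sigma_u(i,j)=\E_u(\ell_{u+1}(i)-\ell_{u+1}(j))^2\le1$. Orthogonality of martingale increments and Jensen's inequality give
\[
\E_tY^2\le\sum_{u\ge t}\sum_i\E_t[\pi_u(i)\sigma_u(i,f_u)].
\]
Terms with $\mu_u(i)-\min\mu_u>T^{-3/4}$ contribute at most $T^{3/4}\Delta$. The others contribute at most $\sum_{i,j,u}\E_t[\sigma_u(i,j)1_{E}]$, where $E$ is the event $|\mu_u(i)-\mu_u(j)|\le T^{-3/4}$.

Let $m_\theta$ and $w_\theta$ be the mean and variance of $\ell(i)-\ell(j)$ under $\theta$. Then $\sigma_u(i,j)=\E_u[m_\theta^2+w_\theta]$. On $E$ we have $\E_um_\theta^2\le T^{-3/2}+1/s_u\le K/T$. Given $\theta$, the event $E$ confines a sum of $u-t$ i.i.d.\ bounded variables to an interval of length at most $4T^{1/4}$. If $u>t$ and $w_\theta>0$, the Berry--Esseen theorem bounds its probability by $CT^{1/4}/\sqrt{(u-t)w_\theta}$. Hence $\E_t[w_\theta1_E]\le CT^{1/4}/\sqrt{u-t}$. Summing over $u$ proves the step.

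\textbf{Step 3. $\Delta\le KT^{-1/8}$.} By optimality and convexity,
\[
0\ge\E_t[h'(G)(X+Y)]=h'(Z)\Delta+\E_t[(h'(G)-h'(Z))(X+Y)].
\]
We have $\|h'(G)-h'(Z)\|_4\le KT^{p-3/2}$. Also $\|X\|_{4/3}\le(T^{1/3}\Delta)^{3/4}\le KT^{1/4}$ and $\|Y\|_{4/3}\le KT^{3/8}$. H\"older's inequality proves the step.

\textbf{Step 4. Expansion.} Since $\E_tX^2\le T\Delta$, we get $\|R_T-G\|_2\le KT^{7/16}$. Together with $|R_T-G|\le2T$, this gives
\[
\E_t(R_T-Z)^2=v(n_t)+O(KT^{15/16}),\qquad \E_t|R_T-Z|^3\le KT^{15/8}.
\]
Now expand $h'(R_T)$ to second order at $Z$ and take expectations.
\end{proof}

\subsection{The Minimizer Runs FTRL}
Call time $t$ \emph{regular} if $s_t\ge\epsilon T$, $t\le T-\epsilon T$ and $Z_t\ge\epsilon T$. Define
\[
\gamma_t=\frac{p-1}{Z_t},\qquad A_t=\gamma_ts_t\Sigma_t,\qquad b_t=\gamma_ts_t\Cov_{y\sim\rho_t}(y,\xi_t(y)),
\]
and $F_t(\pi)=\ip{S_t+b_t}{\pi}+\frac12\pi^\top A_t\pi$.

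\begin{proposition}\label{prop:ftrl}
At a regular time, every minimizer satisfies
\[
\ip{\nabla F_t(\pi_t)}{\pi-\pi_t}\ge-\eta\qquad\text{for all }\pi\in\Pi .
\]
Moreover, $\|A_t\|+\|b_t\|\le K$ and $\|A_{t+1}-A_t\|+\|b_{t+1}-b_t\|\le\min\{K,\eta/\rho_t(\ell_{t+1})\}$.
\end{proposition}

\begin{proof}
By \eqref{eq:bell} and Lemma~\ref{lem:greedy}(b), $|Z_{t+1}-Z_t|\le K$. So Lemma~\ref{lem:marg} applies at time $t+1$. With Lemma~\ref{lem:greedy}(c), it shows that on $\{\ell_{t+1}=y\}$,
\[
M_{t+1}=h'(Z_t)+\tfrac12h'''(Z_t)v(n_t)+h''(Z_t)\big(\ip{\pi_t}{y}+\xi_t(y)\big)+O\big(\eta T^{p-2}/\rho_t(y)\big).
\]
Also $M_t=h'(Z_t)(1+O(K/T))$ and $h''(Z_t)/h'(Z_t)=\gamma_t$. Therefore
\[
\frac{s_t}{M_t}\E_t[M_{t+1}\ell_{t+1}]=S_t+\frac{s_t}{M_t}\Cov_t(\ell_{t+1},M_{t+1})=S_t+A_t\pi_t+b_t+O(\eta),
\]
and \eqref{eq:foc} gives the first claim.

The bounds by $K$ follow from Lemma~\ref{lem:greedy}(b). In one round, $\gamma_ts_t$ and $\rho_t$ change by at most $K/T$. Finally, $b_t$ depends on $\xi_t$ only through the differences $\xi_t(y)-\xi_t(y')$, whose changes are bounded by Lemma~\ref{lem:greedy}(c).
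\end{proof}

\subsection{Proof of Part (1)}
Fix any loss sequence. Since $|\alpha|\le\epsilon T$, we have $r_t(f_t)\ge R_t-\epsilon T$. Lemma~\ref{lem:greedy}(a) then gives $|Z_t-R_t|\le2\epsilon T$ for $t\ge\epsilon T$. Let $t_2=\lfloor T-\epsilon T\rfloor$. We are done if $R_{t_2}\le3\epsilon T$. Otherwise, let $t_1-1$ be the last time before $t_2$ with $R_t\le3\epsilon T$. Since $R_t\le t$, all times in $[t_1,t_2]$ are regular.

\textbf{Step 1. One round.} Call $y$ \emph{frequent} at time $t$ if $n_t(y)\ge\epsilon T$. Let
\[
H_t=\sum_{y\text{ frequent}}n_t(y)\,\bar y\bar y^\top,\qquad \Phi_t=\min_\Pi F_t .
\]
Write $y=\ell_{t+1}$. Put $\chi_t=\bar y^\top H_t^+\bar y$ if $y$ is frequent, where $H_t^+$ is the pseudoinverse, and $\chi_t=0$ otherwise. For $\pi\in\Pi$, let $w=\pi-\pi_t$ and $g=\ip{\nabla F_t(\pi_t)}{w}\ge-\eta$. Then
\[
F_t(\pi)+\ip{y}{\pi}\ge\Phi_t+\ip{y}{\pi_t}+\Big[g+\ip{\bar y}{w}+\tfrac12w^\top A_tw\Big].
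\]
The bracket is always at least $-2$, and it is nonnegative if $g\ge1$. If $g<1$, then $|\ip{S_t}{w}|\le K$, so
\[
w^\top A_tw=\gamma_t\Big(\sum_zn_t(z)\ip{\bar z}{w}^2-\ip{S_t}{w}^2/s_t\Big)\ge\gamma_t\,w^\top H_tw-\eta .
\]
For frequent $y$, completing the square bounds the bracket below by $-\chi_t/(2\gamma_t)-\eta$. Minimizing over $\pi$ gives
\begin{equation}\label{eq:round}
\ip{y}{\pi_t}\le\Phi_{t+1}-\Phi_t+\frac{\chi_tZ_t}{2(p-1)}+2\cdot1\{y\text{ not frequent}\}+\eta+\min\{K,\eta/\rho_t(y)\}.
\end{equation}

\textbf{Step 2. Summing over rounds.} At most $|\Y|(\epsilon T+1)$ rounds use a vector that is not frequent. If $y$ has already appeared $j\ge1$ times, then $\rho_t(y)\ge j/(2T)$. So the last two terms of \eqref{eq:round} sum to at most $K+C\eta T\log T\le\epsilon T$. Also, $\Phi_t$ is within $K+\epsilon T$ of the loss of the best action. Hence, for $t_1\le t\le t_2$,
\[
R_t+2\epsilon T\le C\epsilon T+\sum_{u=t_1}^{t-1}\frac{\chi_u}{2(p-1)}(R_u+2\epsilon T).
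\]
Gr\"onwall's inequality gives $R_{t_2}\le C\epsilon T\exp\big(\sum_u\chi_u/(2(p-1))\big)$.

\textbf{Step 3. The sum of the $\chi_u$.} We may assume $k\ge1$. Let $\lambda>0$ be the least nonzero eigenvalue among the matrices $\sum_{y\in\Y'}\bar y\bar y^\top$, $\Y'\subseteq\Y$. Every nonzero eigenvalue of $H_t$ lies in $[\lambda\epsilon T,2dT]$. Define
\[
J_t=\sum_i\log\max\{1,\lambda_i(H_t)/(\lambda\epsilon T)\}\in[0,k\log(C/\epsilon)].
\]
Since $H_{t+1}\succeq H_t$, the sequence $J_t$ is nondecreasing. In a round with frequent $y$, we have $H_{t+1}=H_t+\bar y\bar y^\top$, with $\bar y$ in the range of $H_t$. Then $J_{t+1}-J_t=\log(1+\chi_t)$ and $\chi_t\le1/(\epsilon T)$. It follows that $\sum_u\chi_u\le k\log(1/\epsilon)+C$.

Thus $R_T\le R_{t_2}+\epsilon T+1\le C\epsilon^{1-\kappa}T$. \qed

\subsection{Proof of Part (2)}
Write $y^i=\one-e_i$. A round of $y^i$ changes $r(j)$ by $1\{i=j\}-\pi_t(i)$. Let $a=\lfloor\epsilon T/(d+2)\rfloor$. Choose $\alpha(y^1)=2a$, $\alpha(y^i)=a$ for $i\ge2$, and $\alpha(y)=1/|\Y|$ for all other $y$. Then $|\alpha|\le\epsilon T$.

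We use the preceding results with $\epsilon^2$ in place of $\epsilon$, which does not change the meaning of $K$ and $\eta$. The learner is a deterministic map, so we may build the sequence adaptively.

\textbf{Step 1. Creating regret of order $a$.} Play $y^2$ for $2a$ rounds.

To analyze this phase, take any history in $\{y^1,y^2\}^j$ with $j\le a/10$. It has probability at least $(d+2)^{-j}$. After it, $\mu_j(i)-\mu_j(1)\ge0.8/(d+2)$ for all $i\ne1$. These gaps are martingales whose squared increment bounds sum to at most $4/a$. By the maximal form of Azuma's inequality, they all stay above $1/(2(d+2))$, except with conditional probability $e^{-c_1a}$. When they do, action $1$ is always greedy and is best in hindsight. This has two consequences:
\[
\E h(R_T)\le h(T)e^{-c_1a},\qquad \E_jR_T\ge\E_jr_T(1)\ge r_j(1)-Te^{-c_1a}.
\]
The first follows by comparison with the learner that always plays action $1$. Jensen's inequality now yields
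\[
r_j(1)\le Te^{-c_1a}+T\big((d+2)^je^{-c_1a}\big)^{1/p}.
\]
For small enough $c_2$, this is at most $\zeta:=2^{-c_2a}$ on all such histories with $j\le c_2a$.

Along the constant sequence $y^2$, put $q_j=\zeta-r_j(1)$. Let $j+1\le c_2a$. Appending $y^1$ would raise $r(1)$ by $1-\pi_j(1)$, so $1-\pi_j(1)\le q_j$. Hence $q_{j+1}=q_j+\pi_j(2)\le2q_j$. The learner therefore puts total mass at most $1$ on action $2$ in the first $\lfloor c_2a\rfloor$ rounds. Since $y^2$ never lowers $r(2)$, the phase ends with $r(2)\ge c_2a-2$ and $n(y^2)=3a$.

\textbf{Step 2. Moving to a tie.} For each $i\ne2$ in turn, play $y^i$ until $n(y^i)=3a$.

During this phase $S_t(2)\le\min S_t+1$, so $Z_t\ge r_t(2)-K\sqrt T$ by Lemma~\ref{lem:greedy}(a). Suppose $t$ is regular and $n_t(y^i)\le3a-\sqrt T$. Moving the mass of $i$ to action $2$ in Proposition~\ref{prop:ftrl} gives $\pi_t(i)(\sqrt T-K)\le\eta$. So $r(2)$ falls by at most $C\sqrt T$ in the whole phase. By induction, all its times are regular.

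\textbf{Step 3. Staying at the tie.} Until $t_2=\lfloor T-\epsilon T\rfloor$, set $x_t=-(\bar S_t+\bar b_t)$ and play $y^{i_t}$, where $i_t\in\arg\min_ix_t(i)$. We show by induction that the times stay regular and that $\|x_t\|\le K$. Both hold at the start.

Suppose they hold up to time $t$. The counts $n_t(y^i)$ are then within $K$ of each other. So $A_t=\beta_t(I-\one\one^\top/d)+O(\eta)$, where $\beta_t=(p-1)s_t/(dZ_t)\ge1/C$. Proposition~\ref{prop:ftrl} and strong convexity give
\begin{equation}\label{eq:proj}
\pi_t=\mathrm{Proj}_\Pi(\one/d+x_t/\beta_t)+O(\eta),\qquad x_{t+1}=x_t+e_{i_t}-\one/d+O(\eta).
\end{equation}
The coordinates of $x_t$ sum to zero, so $\min x_t\le-\|x_t\|/d$. Hence
\[
\|x_{t+1}\|^2\le\|x_t\|^2-\|x_t\|/d+2 .
\]
Put $C_0=3d+2$. Then $\|x_t\|$ never exceeds the larger of $C_0$ and its initial value. It stays below $C_0$ after a burn-in of $K$ rounds.

Because the counts stay balanced, the change in $r(2)$ over any interval of this phase is $\sum_u(1/d-\pi_u(i_u))+O(K)$. Projection preserves the order of coordinates, so $\pi_u(i_u)\le1/d+\eta$. Thus $r(2)$ stays above $c_2a/2$. Action $2$ is within $K$ of the best action, both in $S_t$ and in realized loss. So Lemma~\ref{lem:greedy}(a) gives $Z_t=r_t(2)+O(K\sqrt T)$. This closes the induction.

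\textbf{Step 4. Amplification.} Let $t_1\le t_2$ be the last time of this phase that lies in the burn-in or has $\beta_t<dC_0$. In either case, $r_{t_1}(2)\ge c_3s_{t_1}$. After $t_1$, the projection in \eqref{eq:proj} is inactive, and
\[
\|x_{t+1}\|^2-\|x_t\|^2=2\min x_t+1-1/d+O(\eta).
\]
Since $(1-1/d)/(2\beta_t)=\kappa Z_t/s_t$, we obtain
\[
\frac1d-\pi_t(i_t)=\frac{\kappa Z_t}{s_t}-\frac{\|x_{t+1}\|^2-\|x_t\|^2}{2\beta_t}+O(\eta).
\]
The middle term sums to $O(K)$ over any interval, because $1/\beta_t$ changes by at most $K/T$ per round. Therefore
\[
r_t(2)\ge r_{t_1}(2)-\eta T+\kappa\sum_{u=t_1}^{t-1}\frac{r_u(2)}{s_u}\qquad(t_1\le t\le t_2).
\]
Iterating, and using $a\le s_{t_1}\le2T$, gives
\[
r_{t_2}(2)\ge\tfrac12c_3s_{t_1}\prod_{u=t_1}^{t_2-1}(1+\kappa/s_u)\ge c_4\,s_{t_1}(T/s_{t_1})^\kappa\ge c_5\min\{1,\epsilon^{1-\kappa}\}\,T .
\]
Play $y^2$ in the remaining rounds, which cannot lower $r(2)$. \qed

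\section{Deferred Proofs of Theorems~\ref{thm:two} and~\ref{thm:tasks}}\label{app:two}

\subsection{Dynamic Programming for the Marginal Loss}
Consider first one task. The state is $(D,R)$, where $R$ is the regret and $D$ is the absolute difference between the two cumulative losses. Thus $0\le D\le t$, and $D$ has the parity of $t$.

If $D\ge1$ and the learner puts mass $x$ on the trailing action, the state moves to $(D\pm1,R\pm x)$ with probability $(1\pm\delta)/2$, where $\delta=D/(t+2)$. If $D=0$, uniform play is optimal by symmetry and convexity, and it leads to $(1,R+\frac12)$. The probability of a history is $2^{-t}\psi_t(D)$, where
\[
\psi_t(D)=\frac{2^t}{(t+1)\binom{t}{(t+D)/2}},\qquad \psi_{t+1}(|D\pm1|)=(1\pm\delta)\psi_t(D).
\]
The function $\psi_t$ increases in $D$. Standard binomial estimates give, for $t\ge1$,
\begin{equation}\label{eq:psi}
C^{-1}t^{-1/2}\le\psi_t(D)\le Ct^{-1/2}e^{CD^2/t}.
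\end{equation}

Let $V_t(D,R)$ be the optimal conditional loss, for $R\in\mathbb R$. It is convex in $R$, and is touched from above by the differentiable loss of any optimal continuation. So it is continuously differentiable, and $M_t(D,R):=\partial_RV_t(D,R)$ equals $\E_th'(R_T)$. Put $N_t=\psi_tM_t$. For $D\ge1$, let
\[
a(x)=N_{t+1}(D+1,R+x),\qquad b(x)=N_{t+1}(D-1,R-x).
\]
An optimal $x\in[0,1]$ minimizes $\int_0^x(a-b)$, and
\begin{equation}\label{eq:T}
N_t(D,R)=\tfrac12\big(a(x)+b(x)\big),\qquad N_t(0,R)=N_{t+1}(1,R+\tfrac12).
\end{equation}

Write this as $N_t=\cT N_{t+1}$. The operator $\cT$ is defined on all functions that are continuous and nondecreasing in $R$. It commutes with shifts of $R$, with adding constants, and with positive scaling. It is also \emph{monotone}. To see this, extend $a$ and $b$ beyond $[0,1]$ with slopes $1$ and $-1$. The first expression in \eqref{eq:T} is then their value at a crossing point. That value equals $\min_{x\in\mathbb R}\max\{a(x),b(x)\}$, which is monotone in $a$ and $b$.

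We study the minimizer that plays uniformly at ties and otherwise uses the least optimal $x$. A state with $D\ge1$ is \emph{pure} if $a(0)\ge b(0)$, so that $x=0$. Otherwise it is \emph{mixed}.

\begin{lemma}[Interlacing]\label{lem:inter}
For all $t$ and $R$:
\begin{enumerate}
\item[(a)] $N_t(D+2,R+1)\ge N_t(D,R)$. At a mixed state, $x\le\frac12$ and $a(x)=b(x)=N_t(D,R)$.
\item[(b)] $M_{t+1}(D+1,R)\le M_t(D,R)$, and $M_t(D,R)\le M_{t+1}(D-1,R)$ if $D\ge1$. Hence $M_t$ is nonincreasing in $D$, and $M_t(D,R)\ge h'(R)$.
\item[(c)] $N_t(D,R)$ lies between $N_{t+1}(D-1,R)$ and $N_{t+1}(D+1,R)$, where $N_{t+1}(-1,R):=\infty$. The sequence $D\mapsto N_t(D,R)$ is first nonincreasing and then nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
The three claims about monotonicity in $D$ hold for $N_T=\psi_Th'(R)$. We use backward induction.

(a) The hypothesis gives $a(\frac12)\ge b(\frac12)$, which proves the statement about mixed states. In both the pure and the mixed case, $b(\frac12)\le b(x)\le N_t(D,R)\le a(x)\le a(\frac12)$. With the formula for ties, this gives
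\[
N_t(D,R)\le N_{t+1}(D+1,R+\tfrac12)\le N_t(D+2,R+1).
\]

(b) At a tie the claim is immediate. At a pure state, $M_t(D,R)$ is an average of $M_{t+1}(D\pm1,R)$, which are ordered by the hypothesis. At a mixed state, the claim follows from
\begin{equation}\label{eq:mixed}
M_t(D,R)=(1+\delta)M_{t+1}(D+1,R+x)=(1-\delta)M_{t+1}(D-1,R-x).
\end{equation}

(c) At a pure state, $N_t$ is the average of $a(0)$ and $b(0)$. At a mixed state, $a(0)\le a(x)=b(x)\le b(0)$. At a tie, $N_t(0,R)\ge N_{t+1}(1,R)$. A sequence that interlaces one of the stated shape has that shape too.
\end{proof}

We have $M_0\ge h'(\frac12)>0$, and positivity persists along every sequence. Indeed, $N$ is unchanged after a tie or a mixed state. After a pure state, $N$ does not decrease if $D$ grows, and $M$ does not decrease if $D$ shrinks. Thus $R_T>0$ on every sequence. Since $h$ is convex, and strictly convex on $(0,\infty)$, all minimizers have the same $R_T$ on every sequence. So it suffices to analyze this one.

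\subsection{Upper Bounds}

\begin{lemma}[Worst case versus average case]\label{lem:rev}
On every sequence, $h'(R_t)\le M_t\le C\sqrt{t+1}\,M_0$ for all $t$.
\end{lemma}

\begin{proof}
We show that $\underline N_t=\min_{D'\le D_t}N_t(D',R_t)$ never increases. After a tie this is immediate from \eqref{eq:T}.

At a mixed state $(D,R)$, we have $N_{t+1}(D+1,R)<N_{t+1}(D-1,R)$. By Lemma~\ref{lem:inter}(c), $N_{t+1}(\cdot,R)$ is nonincreasing up to $D+1$, and hence $N_t(\cdot,R)$ is nonincreasing up to $D$. So $\underline N_t=N_t(D,R)$. This is also the value of $N_{t+1}$ at either successor, which is at least $\underline N_{t+1}$.

At a pure state, $R$ does not change and $D_{t+1}\ge D-1$. We have $N_t(D,R)\ge N_{t+1}(D-1,R)$. For $D'\le D-2$, the value $N_t(D',R)$ is at least the smaller of $N_{t+1}(D'\pm1,R)$. All these lower bounds are at least $\underline N_{t+1}$.

Thus $\underline N_t\le M_0$. Since $M_t$ is nonincreasing in $D$, we also have $\underline N_t\ge M_t(D_t,R_t)\min_D\psi_t(D)$. Now apply \eqref{eq:psi}.
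\end{proof}

\begin{lemma}\label{lem:M0}
$M_0$ is $O(1)$ for $p<2$, $O(\log T)$ for $p=2$, and $O(T^{(p-2)/2})$ for $p>2$.
\end{lemma}

\begin{proof}
\textbf{Step 1. A supersolution.} Fix $t'\le T$. Let $W$ be a simple random walk, and for $t\le t'$ let
\[
g_t(D)=\tfrac12\big(\E|D+W_{t'-t}|-D\big)=\E(W_{t'-t}-D)_+,\qquad \widehat N_t(D,R)=\psi_t(D)\,h'(R+g_t(D)).
\]
We claim that $\cT\widehat N_{t+1}\le\widehat N_t$. At $D=0$ this is an equality, since $g_t(0)=\frac12+g_{t+1}(1)$.

For $D\ge1$, we have $g_{t+1}(D\pm1)=g_t(D)\mp x_0$ for some $x_0\in[0,1]$. With $z=R+g_t(D)$ and $e=x_0-x$,
\[
a=\psi_t(D)(1+\delta)h'(z-e),\qquad b=\psi_t(D)(1-\delta)h'(z+e).
\]
If $z\le0$, both vanish at $e=0$ and the claim holds. Otherwise they are equal at some $e^*\in[0,z)$, and the optimal $e$ is $\min\{e^*,x_0\}$. Let $\varphi(e)=(a+b)/(2\psi_t(D))$.

If $p\le2$, concavity of $h'$ on $(0,\infty)$ gives $\varphi(e)\le h'(z-\delta e)\le h'(z)$. If $p>2$, then $\varphi$ is convex, $\varphi(0)=h'(z)$, and
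\[
\varphi(e^*)=\sqrt{ab}/\psi_t(D)=\sqrt{1-\delta^2}\,\big(z^2-(e^*)^2\big)^{(p-1)/2}\le h'(z).
\]
This proves the claim.

\textbf{Step 2. Restarting on geometric blocks.} Hoeffding's inequality gives $g_t(D)\le2\sqrt u\,e^{-D^2/(2u)}$, where $u=t'-t$. By \eqref{eq:psi}, there is $\omega>0$ such that
\[
\psi_t(D)\,g_t(D)^{p-1}\le Ct^{(p-2)/2}\qquad\text{whenever }t'\le(1+\omega)t .
\]
Put $t_0=T$ and $t_j=\lceil t_{j-1}/(1+\omega)\rceil$, and stop once $t_j$ is below a large constant. For $j\ge1$ and $g\ge0$,
\[
h'(R+g)\le(1+j^{-2})h'(R)+Cj^{2(p-2)_+}g^{p-1}.
\]
Apply Step 1 on each block $[t_j,t_{j-1}]$. The properties of $\cT$ give, by induction on $j$,
\[
N_{t_j}(D,R)\le\prod_{i\le j}(1+i^{-2})\Big(\psi_{t_j}(D)h'(R)+C\sum_{i\le j}i^{2(p-2)_+}t_i^{(p-2)/2}\Big).
\]
The product is bounded. Applying Step 1 on the remaining block, which has bounded length, yields $M_0\le C+C\sum_ii^{2(p-2)_+}t_i^{(p-2)/2}$. The $t_i$ decrease geometrically, which gives the three cases.
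\end{proof}

Lemmas~\ref{lem:rev} and~\ref{lem:M0}, together with $R_T\le T$, prove all the upper bounds in Theorem~\ref{thm:two}.

\subsection{Lower Bounds}
We treat $m\ge1$ tasks at once, and put $\kappa=m/(2(p-1))$.

\textbf{Step 1. Interlacing for several tasks.} The state is now $(D^1,\dots,D^m,R)$, and $\psi$ is the product of the single-task factors. A round of task $j$ applies $\cT$ in the variables $(D^j,R)$.

Parts (a) and (b) of Lemma~\ref{lem:inter} persist, with the monotonicity claims holding in every coordinate and the one-step claims in the active one. For the active coordinate, the induction step is unchanged. For an inactive coordinate $i$, compare $N$ at $D^i+2$ with $N$ at $D^i$. Claim (a) compares the two after a shift of $R$. Claim (b) compares them after scaling by a ratio of $\psi$-factors of task $i$, which this round does not change. The monotone operator $\cT$ preserves both comparisons. Positivity of $R_T$, and its uniqueness across minimizers, follow as before.

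\textbf{Step 2. The alternating sequence.} In every task, alternate $e_1,e_2$. For even $\tau$, let $U_\tau=M^{1/(p-1)}$ after $\tau$ rounds of each task. Then $U_\tau$ is at least the current regret. Also $U_0\ge\frac12$ and $U_{T/m}=R_T$.

From $\tau$ to $\tau+2$, each task has one round at a tie. That round adds $\frac12$ to $R$ and leaves $M$ unchanged. The task then has one round that takes $D$ from $1$ to $0$, with $\delta=1/(\tau+3)$.
\begin{itemize}
\item If that round is mixed, $R$ falls by at most $\frac12$. By \eqref{eq:mixed}, $M$ is multiplied by $\frac{\tau+3}{\tau+2}\ge\big(\frac{\tau+4}{\tau+2}\big)^{1/2}$.
\item If it is pure, $R$ is unchanged and $M$ does not decrease.
\end{itemize}
So at most $2U_{\tau'}$ pure rounds occur up to $\tau'$. For even $\tau<\tau'$, this gives
\begin{equation}\label{eq:grow}
U_{\tau'}\ge U_\tau\Big(\frac{\tau'+2}{\tau+2}\Big)^{\kappa}\exp\Big(-\frac{CU_{\tau'}}{\tau+2}\Big).
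\end{equation}
Choose even numbers $T/m=\tau_0>\tau_1>\dots>\tau_J=0$ by repeatedly halving $(\tau+2)/2$ and rounding down. Consecutive ratios of $\tau_j+2$ lie in $[2,3]$, and $J=O(\log T)$.

\textbf{Step 3. The case $\kappa\ge1$.} Let $u_j=U_{\tau_j}/(\tau_j+2)$. Then $u_J\ge\frac14$, and \eqref{eq:grow} gives
\[
u_{j+1}\le2^{1-\kappa}u_je^{Cu_j}.
\]
Suppose $\kappa>1$. If $u_0$ were below a small enough constant, the $u_j$ would decrease, contradicting $u_J\ge\frac14$. So $R_T=\Omega(T)$. If $\kappa=1$, then $1/u_{j+1}\ge1/u_j-C$, so $1/u_0\le4+CJ$. This proves Theorem~\ref{thm:tasks}, and Theorem~\ref{thm:two} for $p\le3/2$.

\textbf{Step 4. The case $m=1$ and $3/2<p\le2$.} Now $\kappa<1$. Lemma~\ref{lem:rev} gives $U_\tau\le CM_0^{2\kappa}(\tau+2)^\kappa$. Multiplying \eqref{eq:grow} over consecutive $\tau_j$ shows that, for each $\tau=\tau_j$,
\[
R_T\ge U_\tau\Big(\frac{T+2}{\tau+2}\Big)^\kappa\exp\big(-CM_0^{2\kappa}(\tau+2)^{\kappa-1}\big).
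\]
For $p<2$, take $\tau=0$. Since $M_0=O(1)$, we get $R_T=\Omega(T^\kappa)$.

For $p=2$, take $\tau$ of order $\sqrt T$. Since $M_0=O(\log T)$, the exponential factor is bounded below. Under the training law, each tie adds $\frac12$ to the regret, and every other round has expected increment $\delta x\ge0$. Since $D_\tau=0$,
\[
U_\tau=\E_\tau R_T\ge\frac12\sum_{\substack{\tau<t<T\\ t\text{ even}}}\frac{\psi_t(0)}{\psi_\tau(0)}\,\mathbb P(W_{t-\tau}=0)\ge\frac1C\sum_{\substack{\tau<t<T\\ t\text{ even}}}\frac{\sqrt\tau}{t}=\Omega(\sqrt\tau\log T).
\]
Hence $R_T=\Omega(\sqrt T\log T)$.

\textbf{Step 5. The case $m=1$ and $p>2$.} On a uniformly random sequence, every learner has expected regret $\frac12\E|W_T|=\Omega(\sqrt T)$ \cite{cover}. This completes the proof of Theorem~\ref{thm:two}. \qed

\end{document}
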